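# Adjusting for Mismeasured Covariates in Causal Graphs: A Complete Criterion and Sharp Bias Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphical criteria for covariate adjustment presuppose that the covariates are recorded correctly. We ask which causal effects remain identifiable when any number of covariates, possibly all of them, are misclassified independently at unknown rates. For directed acyclic graphs (DAGs) with latent variables, it suffices that two adjustment sets have no error-prone variable in common. This requires no validation data and no rank or faithfulness condition on the causal mechanisms. Under the usual overlap assumption the criterion is also necessary, whatever method is used: for the effect on the treated in every DAG, and for the total effect whenever no mediator is recorded. The criterion states that a certain distance $d$ in the back-door graph is at least 2, and it can be tested in linear time. The same distance governs ordinary adjustment. At error rate $\varepsilon$, the best adjustment set has worst-case bias $\Theta(\varepsilon^{\lceil d/2\rceil})$, whereas minimal sets have bias $\Theta(\varepsilon)$. We also determine the complexity of finding a cheapest set that meets the criterion, and extend the criterion to maximal ancestral graphs (MAGs).

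## 1 Introduction

A causal graph tells a researcher which covariates to adjust for when estimating the effect of an exposure $X$ on an outcome $Y$ [1]. The valid adjustment sets have been characterized completely [2, 3], and van der Zander, Liśkiewicz and Textor [4] gave efficient algorithms to test, construct and list them. These results concern the true values of the covariates. Adjusting for a misclassified confounder generally leaves some bias [5].

When there are several adjustment sets, it is suggested in [4] that measurement error be treated as a cost to be minimized. The running example of that paper concerns the effect of low education (LE) on diabetes (D). Its covariates are family income (FI), the mother's diabetes (MD) and her genetic risk (MR):

$$\mathrm{LE}\leftarrow \mathrm{FI}\to \mathrm{MD}\leftarrow \mathrm{MR},\qquad \mathrm{LE}\to \mathrm D,\quad \mathrm{MD}\to \mathrm D,\quad \mathrm{MR}\to \mathrm D .$$

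The minimal adjustment sets are $\{\mathrm{FI}\}$ and $\{\mathrm{MD},\mathrm{MR}\}$, and minimizing a cost selects one of them. One does better by keeping both. Because the two sets are disjoint, the effect can be recovered exactly even if all three covariates are misclassified at unknown rates. This paper determines which graphs tolerate measurement error in this way.

Kuroki and Pearl [6] recover effects from a proxy with known error rates, or from two proxies that satisfy rank conditions. Proximal causal inference [7, 8, 9] extends this approach by means of bridge functions, and Kallus et al. [10] show that the existence of two bridge functions suffices for identification. The proximal ID algorithm [11] applies proxies in general graphs. These results give sufficient conditions, and they involve assumptions on the distribution that the graph does not imply. As explained in [11], the identification they provide is generic and can fail in some models of the graph.

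Our identification formula is an instance of the proximal formula, and its derivation follows [9, 10]. Our contribution is a purely graphical condition under which both bridge functions exist in *every* model, together with a proof that no method succeeds when the condition fails. We also determine the exact order of the bias incurred when the errors are ignored. To our knowledge, neither question has been answered before. Both answers depend on one number, the *back-door distance* $d$ (Table 1).

| Back-door distance | Effect identifiable | Worst-case bias of the best adjustment set |
|---|---|---|
| $d=0$ | no | no adjustment set exists |
| $d=1$ | no | $\Theta(\varepsilon)$ |
| $2\le d<\infty$ | yes | $\Theta(\varepsilon^{\lceil d/2\rceil})$ |
| $d=\infty$ | yes | $0$ |

*Table 1: Results for unknown error rates at most $\varepsilon$. The entries "no" apply to the effect on the treated in all DAGs, and to the total effect when no mediator is recorded.*

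Section 2 fixes the setting. Section 3 introduces the distance and gives algorithms for it. Section 4 proves that our criterion is sound and complete for DAGs. Section 5 analyzes the bias of ordinary adjustment, and Section 6 treats MAGs.

## 2 Preliminaries

### 2.1 General background

**Graphs.** Let $\mathcal G=(\mathbf V,\mathbf E)$ be a DAG with $n$ nodes and $m$ edges. The sets $An(V)$ and $De(V)$ of ancestors and descendants include $V$. We fix an exposure $X$ and an outcome $Y\in De(X)\setminus\{X\}$. The *recorded* covariates form a set $\mathbf R\subseteq\mathbf V\setminus\{X,Y\}$, and the other covariates are latent. Those in a given subset $\mathbf N\subseteq\mathbf R$ are *error-prone*, and those in $\mathbf R\setminus\mathbf N$ are *exact*. Put $\mathbf M=(De(X)\cap An(Y))\setminus\{X\}$. The nodes of $\mathbf M\setminus\{Y\}$ are the *mediators*.

**The moral back-door graph.** Restrict $\mathcal G$ to $An(Y)$ and delete all edges out of $X$. The resulting DAG $\mathcal G_0$ is the ancestral part of the proper back-door graph of [4]. The *family* of a node consists of the node and its parents in $\mathcal G_0$. Let $\mathcal H$ be the undirected graph on $An(Y)$ in which two nodes are adjacent if they lie in a common family.

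**Adjustment sets.** A set $\mathbf Z\subseteq\mathbf R$ is an *adjustment set* if $P(y\mid do(x))=\sum_{\mathbf z}P(y\mid x,\mathbf z)P(\mathbf z)$ for all positive distributions that factorize according to $\mathcal G$. This notion refers to true values. The *canonical set* is $\mathbf C=(\mathbf R\cap An(Y))\setminus\mathbf M$.

**Lemma 1** ([4, Sections 5 and 6]). *(a) A set $\mathbf Z\subseteq\mathbf C$ is an adjustment set if and only if it separates $X$ from $Y$ in $\mathcal H$. (b) If $\mathbf Z\subseteq\mathbf R$ is an adjustment set, then it contains no mediator, and $\mathbf Z\cap\mathbf C$ is an adjustment set.*

### 2.2 Identification under measurement error

**Models.** Fix $0<\varepsilon<1/2$ and $0<\eta\le1/4$. A *model* consists of finite state spaces, a table $P(v\mid pa_V)$ for each node, and a square error matrix $K_V(v^*\mid v)$ for each $V\in\mathbf R$. Given all true values, the *records* $V^*$ are drawn independently from these matrices. We require:

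- *Bounded errors:* $K_V(v\mid v)\ge1-\varepsilon$ for all $v$, and $K_V$ is the identity if $V$ is exact.
- *Overlap:* $P(x\mid pa_X)\ge\eta$ for all $x$ and $pa_X$.

The matrices are unknown. Only the *recorded distribution* $P^*$ of $(X,Y,\mathbf R^*)$ is available.

**Causal effects.** Fix a value $x$. Define a distribution $Q$ on $An(Y)$ and its records by using the tables of the model, except that the children of $X$ receive the input $x$ in place of the value of $X$. This is the node-splitting construction of [12]. The *total effect* and the *effect on the treated* are

$$P(y\mid do(x))=Q(y),\qquad P(y_x\mid x')=Q(y\mid x').$$

The following facts are immediate from the definition.

- **(Q1)** On true values, $Q$ is a product of factors on cliques of $\mathcal H$. Hence separation in $\mathcal H$ implies conditional independence under $Q$.
- **(Q2)** $Q$ and $P$ agree on events contained in $\{X=x\}$. They also agree on the variables outside $\mathbf M$ and their records.
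- **(Q3)** Under $Q$, the probability of $X=x$ given any other variables and records is at least $\eta$.

**Definition 1 (Identifiability).** An effect is *identifiable* if any two models with the same recorded distribution agree on it, for all values of its arguments. It is *uniformly estimable* if, for each choice of state spaces for $X$, $Y$ and $\mathbf R$, it has estimators based on $\ell$ independent samples from $P^*$ whose expected absolute error tends to $0$ as $\ell\to\infty$, uniformly over the models with strictly positive tables.

## 3 Algorithms for the back-door distance

**Definition 2 (Back-door distance).** Let $\mathbf Z\subseteq\mathbf C$. Give weight $1$ to the nodes of $\mathbf Z\cap\mathbf N$, weight $\infty$ to those of $\mathbf Z\setminus\mathbf N$, and weight $0$ to all others. Let $\delta(V)$ be the least total node weight of a path from $X$ to $V$ in $\mathcal H$, or $\infty$ if there is no path. We put $d(\mathbf Z)=\delta(Y)$ and $d=d(\mathbf C)$.

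The value $d(\mathbf Z)$ is nondecreasing in $\mathbf Z$, and it is positive exactly when $\mathbf Z$ is an adjustment set. The next lemma is the classical duality between shortest paths and disjoint cuts [13].

**Lemma 2.** *Let $k\ge1$. Then $d(\mathbf Z)\ge k$ if and only if $\mathbf Z$ contains adjustment sets $\mathbf Z_1,\dots,\mathbf Z_k$, not necessarily distinct, such that $\mathbf Z_i\cap\mathbf Z_j\cap\mathbf N=\emptyset$ for $i\ne j$.*

*Proof.* Given such sets, an $X$–$Y$ path that avoids $\mathbf Z\setminus\mathbf N$ meets each of them in an error-prone node, and these nodes are distinct.

Conversely, along any path $\delta$ increases by at most the weight of the node being entered. This gives the following property.

(∗) A path that avoids $\mathbf Z\setminus\mathbf N$ and leads from a node with $\delta<i$ to a node with $\delta\ge i$ contains a node of $\mathbf Z\cap\mathbf N$ with $\delta=i$.

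If $d(\mathbf Z)\geq k$, the sets $\mathbf Z_i=(\mathbf Z\setminus\mathbf N)\cup\{V\in\mathbf Z\cap\mathbf N:\delta(V)=i\}$ therefore separate $X$ from $Y$ for $1\le i\le k$. ∎

### 3.1 A linear-time algorithm

```
function FindDistance(G, X, Y, Z, N)
    Construct G0.
    Form the bipartite graph joining each family of G0 to its members.
    Delete the nodes of Z \ N.
    Give weight 1 to the nodes of Z ∩ N and weight 0 to everything else.
    return the shortest-path weights δ(V) from X
```

*Analysis of the Algorithm.* The bipartite graph has size $O(n+m)$. Two nodes have a common neighbor in it exactly when they are adjacent in $\mathcal H$, so the returned values are correct. Shortest paths with weights $0$ and $1$ are found in linear time by breadth-first search with a double-ended queue. ∎

**Proposition 1.** *The value $d(\mathbf Z)$ and the labels $\delta$ that define the sets of Lemma 2 can be computed in time $O(n+m)$.*

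### 3.2 The complexity of minimum-cost sets

A cheapest adjustment set can be found by one minimum cut computation [4]. For larger distances, the complexity depends on whether exact covariates are available.

**Proposition 2.** *Given positive rational costs $c(V)$ and an integer $k$, consider the task of finding a cheapest $\mathbf Z\subseteq\mathbf C$ with $d(\mathbf Z)\ge k$. It is solvable in polynomial time if $\mathbf N=\mathbf R$. In general it is NP-hard, already for $k=2$.*

*Proof.* For $\mathbf N=\mathbf R$ this is a disjoint-cuts problem of the kind solved in [14]. Minimize $\sum_{V\in\mathbf C} c(V)(b_V-a_V)$ subject to:

- $0\le b_V-a_V\le1$ for $V\in\mathbf C$, and $b_V=a_V$ for the other nodes of $\mathcal H$;
- $a_W\le b_V$ for each ordered pair $(V,W)$ of adjacent nodes;
- $a_X=0$ and $a_Y\ge k$.

Difference constraints are totally unimodular, so an integral optimum can be found in polynomial time. Summing along paths shows that the set $\{V:b_V-a_V=1\}$ has distance at least $k$. Conversely, a feasible $\mathbf Z$ yields the solution $b_V=\min(\delta(V),k)$, $a_V=b_V-1_{V\in\mathbf Z}$, which has the same cost.

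For hardness, take an undirected graph with terminals $T_1,T_2,T_3$. Finding the fewest edges whose removal separates the terminals pairwise is NP-hard [15]. We build a DAG as follows.

- Each vertex $V$ becomes a latent node, with a path $V\to G_V\to Y$ through a new exact covariate $G_V$.
- Each edge becomes an exact covariate of cost $1$ whose children are its two endpoints.
- We add $T_1\to X\to Y\leftarrow T_3$ and $T_1\leftarrow N_1\to T_2\leftarrow N_2\to T_3$, where $N_1,N_2$ are error-prone.

Give the nodes $G_V,N_1,N_2$ total cost less than $1$. Adding them to $\mathbf Z$ preserves feasibility. Once they are added, $d(\mathbf Z)$ is the $T_1$–$T_3$ distance in the original graph with the edges in $\mathbf Z$ deleted, the other edges given length $0$, and new edges $T_1T_2$ and $T_2T_3$ of length $1$. This distance is at least $2$ exactly when the deleted edges separate the terminals pairwise. The integer part of the optimal cost is thus the size of a smallest three-terminal cut. ∎

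## 4 Identification in DAGs

### 4.1 The double adjustment criterion

**Definition 3 (Double adjustment criterion (DAC)).** The DAC holds if there are adjustment sets $\mathbf Z_1,\mathbf Z_2\subseteq\mathbf R$ with $\mathbf Z_1\cap\mathbf Z_2\cap\mathbf N=\emptyset$.

**Lemma 3.** *The following are equivalent: (a) $d\ge2$; (b) the DAC holds; (c) an adjustment set exists, and no error-prone variable belongs to all adjustment sets.*

*Proof.* Lemma 2 gives (a)⇒(b), and (b)⇒(c) is clear. If $d=0$, no adjustment set exists by Lemma 1. If $d=1$, some $X$–$Y$ path in $\mathcal H$ meets $\mathbf C$ in a single node, which is error-prone. By Lemma 1 this node lies in every adjustment set. ∎

Let $\mathbf Z\subseteq\mathbf C$ satisfy $d(\mathbf Z)\ge2$. Partition it into

$$\mathbf S=\mathbf Z\setminus\mathbf N,\qquad \mathbf A=\{V\in\mathbf Z\cap\mathbf N:\delta(V)=1\},\qquad \mathbf B=\{V\in\mathbf Z\cap\mathbf N:\delta(V)\ge2\}.$$

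By (∗), the set $\mathbf S\cup\mathbf A$ separates $X$ from $\mathbf B\cup\{Y\}$, and $\mathbf S\cup\mathbf B$ separates $\mathbf A\cup\{X\}$ from $Y$. Cuts ordered in this way are also used to compare variances [16]. By (Q1),

$$Q(x',y\mid\mathbf s,\mathbf a,\mathbf b)=Q(x'\mid\mathbf s,\mathbf a)\,Q(y\mid\mathbf s,\mathbf b).\tag{1}$$

**Theorem 1 (Soundness).** *Let $d(\mathbf Z)\ge2$ and fix $x,y$. In every model, the linear system*

$$P^*(y,x,\mathbf s,\mathbf a^*)=\sum_{\mathbf b^*}h(\mathbf s,\mathbf b^*)\,P^*(x,\mathbf s,\mathbf a^*,\mathbf b^*)\qquad\text{for all }\mathbf s,\mathbf a^*\tag{2}$$

*has a solution $h$. Every solution satisfies*

$$P(y\mid do(x))=\mathbb E[h(\mathbf S,\mathbf B^*)],\qquad P(y_x\mid x')=\mathbb E[h(\mathbf S,\mathbf B^*)\mid x'].$$

*The total effects of two models with recorded distributions $P_1^*,P_2^*$ on the same space differ by at most*

$$3\eta^{-1}(1-2\varepsilon)^{-|\mathbf Z\cap\mathbf N|}\,\|P_1^*-P_2^*\|_1.\tag{3}$$

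*Both effects can be estimated with expected error $O(\ell^{-1/2})$, uniformly over all models with given state spaces for $X$, $Y$ and $\mathbf R$.*

*Proof.* Write $1_x$ and $1_y$ for the indicators of $X=x$ and $Y=y$. Let $g(X)$ be either the constant $1$ or the indicator of $X=x'$, and put $\tau=\mathbb E_Q[g(X)1_y]$. Thus $\tau$ is $P(y\mid do(x))$ or $P(y_x\mid x')P(x')$. Define

$$\pi(\mathbf s,\mathbf a)=Q(x\mid\mathbf s,\mathbf a),\quad\omega(\mathbf s,\mathbf a)=\mathbb E_Q[g(X)\mid\mathbf s,\mathbf a],\quad\mu(\mathbf s,\mathbf b)=Q(y\mid\mathbf s,\mathbf b),$$

with value $1$ wherever the conditioning event is null. By (Q3), $\pi\ge\eta$.

For a function $h(\mathbf s,\mathbf b^*)$, let $\bar h(\mathbf s,\mathbf b)$ be its average over the errors when the true value is $\mathbf b$. Define $\bar q(\mathbf s,\mathbf a)$ from $q(\mathbf s,\mathbf a^*)$ in the same way. As an operator on functions with the maximum norm, each error matrix satisfies $\|I-K_V\|\le2\varepsilon$. It therefore has an inverse of norm at most $\rho=1/(1-2\varepsilon)$. Inverting one coordinate at a time gives functions $h_0,q_0$ with

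$$\bar h_0=\mu,\qquad\bar q_0=\omega/\pi,\qquad\|h_0\|_\infty\le\rho^{|\mathbf B|},\qquad\|q_0\|_\infty\le\rho^{|\mathbf A|}/\eta .$$

For arbitrary $h$ and $q$, consider

$$\phi_{h,q}=g(X)\,h(\mathbf S,\mathbf B^*)+1_x\,q(\mathbf S,\mathbf A^*)\,\bigl(1_y-h(\mathbf S,\mathbf B^*)\bigr).$$

By (Q2), it has the same mean under $P^*$ and $Q$. Since $\mathbf A$ and $\mathbf B$ are disjoint, their records are independent given the true values. Using (1) and $\tau=\mathbb E_Q[\omega\mu]$, we obtain

$$\mathbb E\,\phi_{h,q}=\mathbb E_Q\bigl[\omega\bar h+\pi\bar q(\mu-\bar h)\bigr]=\tau+\mathbb E_Q\bigl[(\pi\bar q-\omega)(\mu-\bar h)\bigr].$$

So the mean equals $\tau$ if $h=h_0$ or $q=q_0$.

System (2) says precisely that $\mathbb E\,\phi_{h,q}$ does not depend on $q$. Hence $h_0$ is a solution, and every solution satisfies

$$\mathbb E[g(X)h]=\mathbb E\,\phi_{h,0}=\mathbb E\,\phi_{h,q_0}=\tau.$$

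Given two models, take $q_0$ from the first and $h_0$ from the second. The single function $\phi_{h_0,q_0}$ then has the correct mean $\tau$ in each model. Its absolute value is at most $3\rho^{|\mathbf A|+|\mathbf B|}/\eta$, which proves the bound (3) for both choices of $g$. As $P(x')\ge\eta$, the effect on the treated is also Lipschitz in $P^*$.

For estimation, choose a model whose recorded distribution is, up to $\ell^{-1/2}$, closest in $\|\cdot\|_1$ to the empirical distribution $\hat P$, and report its effect. Its recorded distribution is within $2\|\hat P-P^*\|_1+\ell^{-1/2}$ of $P^*$. On a fixed finite space, this quantity has expectation $O(\ell^{-1/2})$ uniformly in $P^*$. ∎

In the introductory example, $\mathbf A=\{\mathrm{FI}\}$ and $\mathbf B=\{\mathrm{MD},\mathrm{MR}\}$. For binary covariates, (2) has two equations and four unknowns. All of its solutions give the correct effect.

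### 4.2 Completeness of the criterion

We show that a path of finite weight allows $\mathcal G$ to imitate a graph with a single confounder. The construction forwards parities along directed paths, as in the completeness proof of Shpitser and Pearl [17].

A *triangle model* consists of a fair sign $U\in\{\pm1\}$ and tables $p(x\mid u)$ and $p(y\mid x,u)$, where $y\in\{\pm1\}$ and $p(x\mid u)\ge\eta$. Its *readings* are $U\xi_1,U\xi_2,\dots$, where the $\xi_i$ are independent signs that equal $-1$ with probability $\varepsilon'\le\varepsilon$. The model is *odd* if $\mathbb E[Y\mid x,u]=\beta(x)u$ for some function $\beta$.

**Lemma 4 (Embedding).** *Let $\mathbf Z\subseteq\mathbf C$ and $d(\mathbf Z)=k<\infty$. Every triangle model can be realized within a model on $\mathcal G$ so that:*

*(a) $U$, $X$, $Y$ and the readings have the same joint law as in the triangle model, under both $P$ and $Q$.*

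*(b) $\mathbf Z^*$ is a function of at most $k$ readings and a vector $\mathbf t$ of independent fair signs. The vector $\mathbf t$ is independent of the variables in (a).*

*(c) The nodes outside $An(Y)$ are constant.*

*For odd triangle models we can also ensure that:*

*(d) The records of all mediators are functions of $(X,Y,\mathbf t)$.*

*The functions in (b) and (d) depend neither on the tables nor on $\varepsilon'$.*

*Proof.* **The path.** Among the $X$–$Y$ paths of weight $k$ in $\mathcal H$, choose one with the fewest nodes, say $X=W_0,W_1,W_2,\dots$. It has no chords.

Consider the first node of the path that lies in $\mathbf M$. It shares a family with its predecessor. Since $\mathbf M$ is closed under taking children in $\mathcal G_0$, this is the family of a node in $\mathbf M$, and the predecessor is a parent of that node. So there is a first node $W_J$ on the path that has a child $M\in\mathbf M$ in $\mathcal G_0$, and $W_1,\dots,W_J\notin\mathbf M$. Since $X$ has no children in $\mathcal G_0$, we have $J\ge1$ and $W_1\to X$.

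For $1\le i<J$, if $W_i$ and $W_{i+1}$ are not adjacent in $\mathcal G_0$, choose a common child $F_i$. The minimality of $J$ gives $F_i\notin\mathbf M$. The absence of chords implies that $F_i\ne X$, and that no $W_i$ has both of its path neighbors as parents.

**The signs.** The value of each node other than $X$ and $Y$ will be a tuple of coordinates. Nodes that receive no coordinate are constant, which gives (c).

For $1\le i\le J$, give $W_i$ a coordinate $u_i$. If a path neighbor among $W_1,\dots,W_J$ is a parent of $W_i$, then $u_i$ copies the sign of that neighbor. Otherwise $u_i$ is a fresh fair sign. Each maximal run of consecutive nodes adjacent in $\mathcal G_0$ has a unique source. So the $u_i$ are equal within runs and independent between runs.

Give each $F_i$ the coordinate $t_i=u_iu_{i+1}$, and let $\mathbf t$ collect these coordinates. The vector $(u_1,\mathbf t)$ is a bijective image of the signs of the runs. Hence it is uniformly distributed.

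**The confounder.** To *send* a value along a directed path, give each interior node a new coordinate that copies the value from its predecessor. The last node of the path can then read it.

If $F_i\in An(X)$, send $t_i$ to $X$. Otherwise send it to $Y$, along a path that necessarily avoids $X$. Let $s_X$ and $s_Y$ be the products of the signs sent to $X$ and to $Y$. Since $s_Xs_Y=u_1u_J$, we may define

$$U=u_1s_X=u_Js_Y .$$

This is a fair sign independent of $\mathbf t$. Node $X$ computes $u_1s_X$ from its parents and is drawn from $p(x\mid U)$, so overlap holds.

**The outcome.** Send the value of $X$ to $Y$, and send $u_J$ along a path $W_J\to M\to\dots\to Y$. The interior nodes of both paths are mediators. Node $Y$ computes $u_Js_Y$ and is drawn from $p(y\mid X,U)$. If $M=Y$, this construction already satisfies (d).

If $M\ne Y$ and the triangle model is odd, we may instead proceed as follows. Send $X$ to $M$. There, draw a sign $o$ with mean $\beta(X)u_J$, send it to $Y$, and set $Y=o\,s_Y$. Then $\mathbb E[Y\mid X,U,\mathbf t]=\beta(X)U$. The mediators now hold only $X$, entries of $\mathbf t$, and $o=Ys_Y$, which gives (d).

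In both versions, passing to $Q$ just replaces the transmitted value of $X$ by $x$.

**The errors.** At most $k$ of the nodes $W_1,\dots,W_J$ lie in $\mathbf Z$, and those that do are error-prone. At each of them, record the coordinate $u_i$ as $u_i\xi_i$. Make no other errors. We have $u_i\xi_i=(U\xi_i)(Uu_i)$, where $U\xi_i$ is a reading and $Uu_i$ is a product of entries of $\mathbf t$. All other coordinates of nodes in $\mathbf Z$ are entries of $\mathbf t$. This proves (a) and (b). ∎

We can now prove the main result.

**Theorem 2 (Completeness).** *For every DAG and all $\mathbf N\subseteq\mathbf R$, the following statements are equivalent:*

*(i) The DAC holds.*

*(ii) The effect on the treated is identifiable.*

*(iii) The effect on the treated is uniformly estimable.*

*If no mediator is recorded, they are also equivalent to each of:*

*(iv) The total effect is identifiable.*

*(v) The total effect is uniformly estimable.*

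*Proof.* By Lemma 3 and Theorem 1, (i) implies all the other statements. Suppose that (i) fails, so that $d\le1$. We apply Lemma 4 with $\mathbf Z=\mathbf C$. At most one reading $U^*$ then enters the records.

Let $\varepsilon'\in\{0,\varepsilon/2\}$, and put $\theta=1-2\varepsilon'$ and $\alpha=1/(8\theta)$. Thus $\alpha$ takes two different values, both at most $1/4$. In the joint distributions below, replacing $U$ by its reading replaces $u$ by $\theta u^*$.

*Statement (ii) fails.* Let $X\in\{-1,0,1\}$, and take the odd triangle model

$$p(x\mid u)=\tfrac13(1+\alpha xu),\qquad\mathbb E[Y\mid x,u]=\alpha u\,1_{x=0}.$$

Its joint distribution is $\frac1{12}\bigl(1+\alpha u(x+y1_{x=0})\bigr)$. The law of $(U^*,X,Y)$ depends only on $\alpha\theta=1/8$. By Lemma 4, including part (d), the two choices of $\varepsilon'$ give the same recorded distribution on $\mathcal G$. However, the mean outcome under exposure $0$ among units with $X=1$ is $\alpha\,\mathbb E[U\mid X=1]=\alpha^2$, which differs between them.

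*Statement (iv) fails if no mediator is recorded.* Let $X\in\{\pm1\}$, and take

$$p(x\mid u)=\tfrac12(1+\alpha xu),\qquad\mathbb E[Y\mid x,u]=\frac{\alpha(u-\alpha x)}{1-\alpha^2}.$$

The last expression has absolute value at most $1/3$. Since $(1+\alpha xu)(u-\alpha x)=(1-\alpha^2)u$, the joint distribution is $\frac18\bigl(1+\alpha u(x+y)\bigr)$. Again the two recorded distributions coincide. But $\mathbb E[Y\mid do(x)]=-x\alpha^2/(1-\alpha^2)$ differs between the two models.

*Uniform estimation fails in both cases.* Let the effects in the two models differ by $\gamma>0$. Mix every table with the uniform table, giving the latter weight $\lambda$. This preserves overlap and makes all tables strictly positive. For fixed $\ell$ and $\lambda\to0$, the two laws of the sample converge to the same limit, while the difference of the effects converges to $\gamma$. Every estimator therefore has worst-case expected error at least $\gamma/2$, for every $\ell$. ∎

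By Lemma 3(c), the theorem can be restated as follows. The effect survives unknown errors in all variables of $\mathbf N$ at once exactly when adjustment is possible and remains possible after discarding any single one of them.

### 4.3 The DAC vs identification under strict positivity

Identifiability is often defined by comparing only strictly positive distributions [1]. Under that definition, further formulas become available, such as the front-door formula. They condition on events whose probability is not controlled by overlap. Statements (iii) and (v) show that, in the cases covered by Theorem 2, such formulas cannot give uniformly consistent estimators when the DAC fails.

The error-free theory of the effect on the treated is due to Shpitser and Pearl [18]. For this effect and pre-exposure covariates, the DAC is complete under the classical definition as well.

**Proposition 3.** *Suppose that no mediator is recorded and the DAC fails. Then there are two models with strictly positive distributions of $(X,Y,\mathbf R)$ that have the same recorded distribution but different effects on the treated.*

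*Proof.* Embed the ternary triangle model above, using the first version of the outcome construction. In addition, flip each $t_i$ and each of its copies independently with probability $1/4$ when it is computed. At most one $u_i$ belongs to a recorded node, so the distribution of $(X,Y,\mathbf R)$ is now strictly positive.

Nodes $X$ and $Y$ compute possibly different signs $U_X$ and $U_Y$. Their product is the product of all the flips, so its mean $\kappa$ is positive and does not depend on $\alpha$ or $\theta$. Given all $u$- and $t$-coordinates, the pair $(X,Y)$ has distribution

$$\tfrac16\bigl(1+\alpha xU_X+\alpha y1_{x=0}U_Y\bigr).$$

Negating all $u_i$ preserves the law of these coordinates, fixes the $t$-coordinates, and negates $U_X$ and $U_Y$. Hence the conditional means of $U_X$ and $U_Y$ given $\mathbf R^*$ vanish if no $u_i$ is recorded. Otherwise, each equals $\theta u_i^*$ times a fixed function of the recorded $t$-coordinates. The law of $\mathbf R^*$ itself does not depend on $\theta$, by the same symmetry. So $P^*$ depends only on $\alpha\theta$, whereas the mean outcome under exposure $0$ among units with $X=1$ is $\kappa\alpha^2$. ∎

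For total effects, the hypothesis on mediators in Theorem 2 cannot be dropped. Consider

$$X\leftarrow L_1\to C_1\leftarrow L_2\to C_2\leftarrow L_3\to M,\qquad C_2\to X\to M\to Y\leftarrow C_1,$$

with $\mathbf R=\{C_1,C_2,M\}$ and $\mathbf N=\emptyset$. The path $X,L_1,L_2,L_3,M,Y$ in $\mathcal H$ shows that $d=0$. Yet $C_1$ and $M$ are independent under $Q$, and $\{C_2\}$ is an adjustment set for the effect of $X$ on $M$. Therefore

$$P(y\mid do(x))=\sum_{c_1,c_2,m}P(c_1)P(c_2)P(m\mid x,c_2)P(y\mid c_1,m).$$

Every conditional probability that matters is defined, because $P(c_1,m)\ge\eta\,Q(c_1,m)$.

## 5 The bias of ordinary adjustment

In practice, records are often inserted into the adjustment formula as though they were correct. The resulting error is

$$\operatorname{bias}(\mathbf Z)=\Bigl|\sum_{\mathbf z^*}P^*(y\mid x,\mathbf z^*)P^*(\mathbf z^*)-P(y\mid do(x))\Bigr|.$$

For $\mathbf Z\subseteq\mathbf C$, property (Q2) gives

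$$\operatorname{bias}(\mathbf Z)=\left|\mathbb E_Q\,\frac{\operatorname{Cov}_Q(1_x,1_y\mid\mathbf Z^*)}{Q(x\mid\mathbf Z^*)}\right|.\tag{4}$$

We bound the covariance by van den Berg's disagreement argument [19]. Draw $\mathbf Z^*$ from $Q$. Then draw two configurations $\sigma,\sigma'$ of the true values on $An(Y)$ independently from $Q(\cdot\mid\mathbf Z^*)$. Let $\mathcal D$ be the event that $\sigma$ and $\sigma'$ differ at every node of some $X$–$Y$ path in $\mathcal H$.

**Lemma 5.** $\operatorname{bias}(\mathbf Z)\le\Pr(\mathcal D)/(2\eta)$.

*Proof.* Fix $\mathbf z^*$. Conditioning on it multiplies $Q$ by factors that each involve one node. So $Q(\cdot\mid\mathbf z^*)$ still factorizes over the cliques of $\mathcal H$. The covariance in (4) is half the conditional mean of

$$\Gamma=\bigl(1_x(\sigma)-1_x(\sigma')\bigr)\bigl(1_y(\sigma)-1_y(\sigma')\bigr).$$

If the configurations agree at $X$, then $\Gamma=0$. Otherwise, consider the subgraph of $\mathcal H$ induced by the nodes where they differ, and exchange $\sigma$ and $\sigma'$ on the component of $X$. This map is an involution and preserves the set of disagreements.

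A clique that meets the component has all its disagreements inside the component, so its two factor values are exchanged. All other factors are unchanged. The map therefore preserves probability.

Outside $\mathcal D$, the component does not contain $Y$, and the map changes the sign of $\Gamma$. Thus only $\mathcal D$ contributes to the mean of $\Gamma$. The claim follows from $|\Gamma|\le1$, (4) and (Q3). ∎

**Theorem 3.** *Let $\mathbf Z\subseteq\mathbf C$ have $r$ error-prone members and distance $d(\mathbf Z)=k$, where $1\le k<\infty$. Put $e=\lceil k/2\rceil$.*

*(a) With the supremum taken over all models and all $x,y$,*

$$\tfrac18\,\varepsilon^{e}\ \le\ \sup\operatorname{bias}(\mathbf Z)\ \le\ \eta^{-1}\binom re\varepsilon^{e}.$$

*(b) Suppose that each node of $\mathbf Z\cup\{X\}$ is joined to at most $\Delta$ other nodes of $\mathbf Z$ by paths in $\mathcal H$ with no interior node in $\mathbf Z$. If $4\Delta\sqrt\varepsilon\le1$, then $\operatorname{bias}(\mathbf Z)\le2\eta^{-1}(2\Delta\sqrt\varepsilon)^k$.*

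*(c) For fixed tables under which $\mathbf Z$ has full support, $\operatorname{bias}(\mathbf Z)=O(\varepsilon^k)$ as $\varepsilon\to0$.*

*Proof.* The two configurations agree on $\mathbf Z\setminus\mathbf N$. A path witnessing $\mathcal D$ therefore contains at least $k$ nodes of $\mathbf Z\cap\mathbf N$. At each of them, at least one configuration differs from the record. Each of the pairs $(\sigma,\mathbf Z^*)$ and $(\sigma',\mathbf Z^*)$ has law $Q$. Under $Q$, any $j$ given nodes are all misrecorded with probability at most $\varepsilon^j$.

*Upper bound in (a).* On $\mathcal D$, one of the two configurations differs from the record at $e$ or more nodes. Hence $\Pr(\mathcal D)\le2\binom re\varepsilon^e$, and Lemma 5 applies.

*Part (b).* The nodes of $\mathbf Z$ on a witnessing path form a sequence of some length $j\ge k$. There are at most $\Delta^j$ possible sequences of that length. One of the configurations differs from the record on at least half of the sequence. Thus

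$$\Pr(\mathcal D)\le2\sum_{j\ge k}\Delta^j2^j\varepsilon^{j/2}\le4(2\Delta\sqrt\varepsilon)^k.$$

*Part (c).* Every record has probability at least $p_0=2^{-r}\min_{\mathbf z}P(\mathbf z)>0$. For disjoint sets $\mathbf F,\mathbf F'\subseteq\mathbf Z\cap\mathbf N$, the probability that $\sigma$ differs from the record throughout $\mathbf F$ and $\sigma'$ does so throughout $\mathbf F'$ is

$$\sum_{\mathbf z^*}\frac{Q(\mathbf z^*,\ \mathbf F\text{ misrecorded})\;Q(\mathbf z^*,\ \mathbf F'\text{ misrecorded})}{Q(\mathbf z^*)}\le\frac{\varepsilon^{|\mathbf F|+|\mathbf F'|}}{p_0}.$$

Summing over the pairs with $|\mathbf F|+|\mathbf F'|=k$ gives $\Pr(\mathcal D)\le\binom rk(2\varepsilon)^k/p_0$.

*Lower bound in (a).* Apply Lemma 4 to the triangle model with $X\in\{\pm1\}$, $p(x\mid u)=\frac12+\frac14xu$, $Y=U$ and $\varepsilon'=\varepsilon$. For $x=y=1$, the covariance in (4) equals $\operatorname{Var}(U\mid\mathbf Z^*)/8$. So the bias is at least $\mathbb E\operatorname{Var}(U\mid\mathbf Z^*)/8$.

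By Lemma 4(b), this expected variance is at least the expected variance of $U$ given $2e\ge k$ readings. When exactly $e$ of these readings are wrong, the conditional variance is $1$. This happens with probability $\binom{2e}{e}\varepsilon^e(1-\varepsilon)^e\ge\varepsilon^e$. ∎

The bound in (b) depends on neither the number of covariates nor their state spaces. Below a fixed error rate, the bias decays exponentially in the distance, even if almost every sampled unit has some misrecorded covariate. The counting of half-wrong paths is the same as in threshold proofs for topological codes [20].

**Corollary 1.** *Let $1\le d<\infty$. As $\varepsilon\to0$, the canonical set has worst-case bias $\Theta(\varepsilon^{\lceil d/2\rceil})$, and no adjustment set achieves a smaller order. Every minimal adjustment set, and hence every minimum-cost set for positive costs, has worst-case bias $\Theta(\varepsilon)$.*

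*Proof.* By Lemma 1(b), the members of an adjustment set $\mathbf Z$ outside $\mathbf C$ are not ancestors of $Y$. They are constant in the model used for the lower bound. That bound therefore applies to $\mathbf Z$ with $k=d(\mathbf Z\cap\mathbf C)\le d$.

A minimal set lies in $\mathbf C$, and it contains an error-prone variable because $d<\infty$. If its distance were at least $2$, Lemma 2 would give a smaller adjustment set. ∎

## 6 Identification in MAGs

Let $\mathcal M$ be a MAG on $\mathbf R\cup\{X,Y\}$ without undirected edges, in which $Y$ is a descendant of $X$. It represents infinitely many DAGs with latent variables. These DAGs agree on the ancestor relations and $d$-separations among the nodes of $\mathcal M$ [21]. In particular, they have the same canonical set $\mathbf C$ and the same recorded mediators. One of them is the *canonical DAG*, in which each bidirected edge is replaced by a latent common parent.

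A set is an *adjustment set in $\mathcal M$* if it is one in all represented DAGs. This can be tested in polynomial time [4, Section 9]. An effect is *identifiable in $\mathcal M$* if any two models with the same recorded distribution agree on it, even when they belong to different represented DAGs.

**Theorem 4.** *The effect on the treated is identifiable in $\mathcal M$ if and only if $\mathbf C$ is an adjustment set in $\mathcal M$ and $d\ge2$ in the canonical DAG. If no mediator is recorded, the same holds for the total effect.*

*Proof.* Identifiability in $\mathcal M$ implies identifiability in each represented DAG. By Theorem 2, each of them has $d\ge2$, and so $\mathbf C$ is an adjustment set in each.

Conversely, partition $\mathbf C$ into $\mathbf S,\mathbf A,\mathbf B$ using the canonical DAG. By (1) and (Q2), neither of which uses overlap, every distribution of that DAG satisfies

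$$X\perp\mathbf B\mid\mathbf S,\mathbf A\qquad\text{and}\qquad Y\perp\mathbf A\mid X,\mathbf S,\mathbf B .$$

An independence that holds in all discrete distributions of a DAG is a $d$-separation [22]. These two statements therefore hold in every represented DAG.

Take a model on any such DAG. By Lemma 1 and (Q1), $X$ and $Y$ are independent given $\mathbf C$ under $Q$. Moreover, $Q(x'\mid\mathbf c)=P(x'\mid\mathbf c)$ does not depend on $\mathbf b$, and $Q(y\mid\mathbf c)=P(y\mid x,\mathbf c)$ does not depend on $\mathbf a$. Thus (1) holds with the same partition in all represented DAGs. The proof of Theorem 1 uses only (1), (Q2) and (Q3), so one formula gives the effect in all of them. ∎

## 7 Discussion

With correct measurements, all adjustment sets identify the same quantity, and one chooses among them by cost or precision. With unknown errors, it matters how many of them avoid each other's error-prone variables. Two such sets restore exact identification, and additional ones reduce the bias of the uncorrected formula. A study that measures only a minimal set gives up both benefits.

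Our results assume finite state spaces, a single exposure and outcome that are recorded correctly, and errors that depend only on the variable being measured. They also rely on the missing edges of the graph, since these are what make disjoint adjustment sets possible.

One case is not settled here. For total effects with recorded mediators, the DAC is sufficient, but the example in Section 4.3 shows that it is not necessary. A complete criterion for that case remains open, as does one for sequences of exposures.

## References

[1] J. Pearl. *Causality*, 2nd edition. Cambridge University Press, 2009.

[2] I. Shpitser, T. VanderWeele, J. Robins. On the validity of covariate adjustment for estimating causal effects. *UAI*, 2010.

[3] E. Perković, J. Textor, M. Kalisch, M. Maathuis. Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs. *JMLR* 18, 2018.

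[4] B. van der Zander, M. Liśkiewicz, J. Textor. Separators and adjustment sets in causal graphs: Complete criteria and an algorithmic framework. *Artificial Intelligence* 270, 2019.

[5] S. Greenland. The effect of misclassification in the presence of covariates. *American Journal of Epidemiology* 112, 1980.

[6] M. Kuroki, J. Pearl. Measurement bias and effect restoration in causal inference. *Biometrika* 101, 2014.

[7] W. Miao, Z. Geng, E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105, 2018.

[8] B. Deaner. Proxy controls and panel data. arXiv:1810.00283.

[9] Y. Cui, H. Pu, X. Shi, W. Miao, E. Tchetgen Tchetgen. Semiparametric proximal causal inference. *JASA* 119, 2024.

[10] N. Kallus, X. Mao, M. Uehara, Z. Zhang. Causal inference under unmeasured confounding with negative controls: A minimax learning approach. arXiv:2103.14029.

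[11] I. Shpitser, Z. Wood-Doughty, E. Tchetgen Tchetgen. The proximal ID algorithm. arXiv:2108.06818.

[12] T. Richardson, J. Robins. Single world intervention graphs (SWIGs). CSSS Working Paper 128, University of Washington, 2013.

[13] J. Robacker. Min-max theorems on shortest chains and disjoint cuts of a network. RAND Research Memorandum RM-1660, 1956.

[14] D. K. Wagner. Disjoint (s,t)-cuts in a network. *Networks* 20, 1990.

[15] E. Dahlhaus, D. Johnson, C. Papadimitriou, P. Seymour, M. Yannakakis. The complexity of multiterminal cuts. *SIAM Journal on Computing* 23, 1994.

[16] E. Smucler, F. Sapienza, A. Rotnitzky. Efficient adjustment sets in causal graphical models with hidden variables. *Biometrika* 109, 2022.

[17] I. Shpitser, J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.

[18] I. Shpitser, J. Pearl. Effects of treatment on the treated: Identification and generalization. *UAI*, 2009.

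[19] J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Communications in Mathematical Physics* 152, 1993.

[20] E. Dennis, A. Kitaev, A. Landahl, J. Preskill. Topological quantum memory. *Journal of Mathematical Physics* 43, 2002.

[21] T. Richardson, P. Spirtes. Ancestral graph Markov models. *Annals of Statistics* 30, 2002.

[22] C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.
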